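# The exact efficiency of Mann-Whitney regression relative to the Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logistic regression model for conditional Mann-Whitney effects contains the Cox model with group-covariate interactions, but it does not assume proportional hazards. This paper determines what this generality costs when the hazards are in fact proportional. We characterize the contrasts for which both models have the same information bound, for fully observed and for right-censored data. For tests of a covariate effect, we derive a product formula for the relative efficiency. It extends the classical value 3/4, and it equals 1 as soon as the other group has a continuous risk score. The treatment effect behaves differently. In a balanced, uncensored trial with no treatment difference, its efficiency lies between $3/4$ and $4/3-\sqrt3/\pi\approx0.782$ for every bounded covariate distribution, and both constants are sharp. We also find the sharp constants under proportional censoring, where the information vanishes at a censoring proportion of 75%. Modeling a third arm, or comparisons within arms, can remove the loss.

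## 1 Introduction

The Mann-Whitney effect $P(T_1>T_2)$ compares two event time distributions without a model for either. In the absence of covariates and censoring, the price of this generality is well known: against proportional hazards, the Wilcoxon-Mann-Whitney test has Pitman efficiency 3/4 relative to the log-rank test. Dobler, Schenk and Schmid (2026) proposed a regression model for the conditional effect $P(T_1>T_2\mid Z_1,Z_2)$, with separate coefficients for the two groups, and fitted it by means of pseudo-observations. With the logistic link, their model contains the Cox model with group-covariate interactions.

*Motivation.* Dobler et al. wanted subgroup comparisons that avoid the proportional hazards assumption and still compete with Cox regression. In their simulations, the new tests often matched the Cox $z$-test, but lost much of their power under heavy censoring. A study of one estimator cannot tell whether such a loss is due to the estimator or to the model. We therefore compare the information bounds of the two models. It turns out that the loss for covariate effects can often be removed completely, whereas no method can remove the loss for the treatment effect.

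*Related work.* The closest results concern the probabilistic index model of Thas et al. (2012). Vermeulen et al. (2023) described its class of consistent and asymptotically normal estimators and identified a locally efficient member. De Neve, Thas and Gerds (2019) compared particular estimators with the partial likelihood. Pairwise estimating equations for censored data go back at least to Cheng, Wei and Ying (1995), and Fang et al. (2026) compare several weighting schemes. Efficiency bounds under censoring are available for marginal effects (Li, 2026; Xu and Tao, 2026) and for a regression target defined by a fixed estimating equation (Huang et al., 2026). For efficiencies without covariates, see Efron (1967) and Gill (1980). To our knowledge, the efficiency of the regression model itself relative to the Cox model has been neither characterized nor evaluated in the presence of prognostic covariates.

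Several of our tools are classical: growing sets of moment conditions (Chamberlain, 1987), Müntz's distance formula, and the linearity condition of Li and Duan (1989). Yellott (1977) observed that pairwise probabilities do not identify the extreme value distribution. Our impossibility results rest on explicit perturbations of both groups that leave every conditional Mann-Whitney effect unchanged.

*Objective and structure of this paper.* Section 2.1 introduces the problem for fully observed data and previews the answers. Section 2.2 states the three main theorems for right-censored data. Section 3 describes estimators that approach the bounds, and Section 4 discusses the scope of the results. All proofs are in Appendix A.

## 2 Efficiency of Mann-Whitney regression for two-sample problems

### 2.1 Fully observable case

We observe $n_j$ i.i.d. copies of $(T_j,Z_j)$ in two independent groups $j=1,2$. Let $n=n_1+n_2$ and $n_j/n\to\kappa_j\in(0,1)$. The event times are positive and have continuous conditional distributions. Throughout, the covariates $Z_j\in\mathbb R^{p_j}$ are bounded and have nonsingular covariance matrices. Put $Z=(1,Z_1^\top,Z_2^\top)^\top\in\mathbb R^p$ and $\mu(x)=1/(1+e^{-x})$. The model is

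$$
P(T_1>T_2\mid Z_1,Z_2)=\mu(\beta^\top Z)=\frac{\lambda_2}{\lambda_1+\lambda_2},\qquad \lambda_1=e^{-\beta_0-\beta_1^\top Z_1},\quad \lambda_2=e^{\beta_2^\top Z_2}. \tag{1}
$$

The support $\mathcal R_j$ of the risk score $\lambda_j$ is a compact subset of $(0,\infty)$. Its elements are the *risk levels* of group $j$.

A *Cox law* satisfies $P(T_j>t\mid Z_j)=\exp\{-\lambda_j\Lambda_0(t)\}$ for an increasing homeomorphism $\Lambda_0$ of $[0,\infty)$. Every Cox law satisfies (1). All efficiencies below are evaluated at a Cox law. They are invariant under a common change of time, so we use the time scale on which $\Lambda_0(t)=t$.

For a contrast $\ell^\top\beta$ with $\ell=(\ell_0,\ell_1^\top,\ell_2^\top)^\top\ne0$, let $V(\ell)$ be the information bound for the asymptotic variance in model (1). Let $V_{\rm Cox}(\ell)$ be the bound in the Cox model. Formal definitions follow in Section 2.2. The *efficiency* is

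$$
e(\ell)=V_{\rm Cox}(\ell)/V(\ell)\in[0,1],
$$

and the contrast is called *lossless* if $e(\ell)=1$.

**Example 1 (Covariate effect).** Suppose that the first covariate of group 1 is independent of the others and has coefficient $\beta_{11}=0$. By Theorem 2 below, the efficiency for $\beta_{11}$ is

$$
1-\mathrm E\prod_{\nu\in\mathcal R_2}\Big(\frac{\nu}{\lambda_1+\nu}\Big)^2 .
$$

Each factor is a squared conditional Mann-Whitney effect. If all patients have the same risk, we recover $3/4$. If both groups consist of the same two equally frequent strata with hazard ratio 2, we obtain $67/72\approx0.931$. With infinitely many risk levels in group 2, we obtain 1.

**Example 2 (Treatment effect).** In a 1:1 trial with no treatment difference, the Cox estimator of the average log hazard ratio has asymptotic variance $4/n$. By Theorem 3, the same precision in model (1) requires between 27.9% and 33.3% more patients, whatever the covariates are.

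### 2.2 The censored case

We now observe $O_j=(X_j,\delta_j,Z_j)$, where $X_j=\min(T_j,C_j)$ and $\delta_j=1\{T_j\le C_j\}$. Given $Z_j$, the censoring time $C_j$ is independent of $T_j$ and has a continuous, positive survival function $G_j(t\mid Z_j)$. The fully observable case is $G_j\equiv1$. Put $M_j(t)=\delta_j1\{X_j\le t\}-\lambda_j\min(X_j,t)$.

A *path* is a one-parameter family of laws of $(T_1,Z_1)$ and $(T_2,Z_2)$ in model (1) that passes through the Cox law, is differentiable in quadratic mean there, and has a parameter derivative $\dot\beta$. We keep the covariate and censoring distributions fixed, since varying them only adds orthogonal scores. The observed-data score in group $j$ has the form $\int u_j(t,Z_j)\,dM_j(t)$. Here $u_j$ represents the derivative of the log hazard and does not depend on $G_j$ (Ritov and Wellner, 1988). We also call $u=(u_1,u_2)$ the score. Its Fisher information is the squared Hilbert space norm

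$$
\|u\|^2=\sum_{j=1}^2\kappa_j\,\mathrm E\int_0^\infty u_j(t,Z_j)^2\,\lambda_je^{-\lambda_jt}\,G_j(t\mid Z_j)\,dt .
$$

With $\mathcal S$ denoting the linear span of the pairs $(\dot\beta,u)$ over all paths, define

$$
V(\ell)=\sup\{(\ell^\top b)^2:(b,u)\in\mathcal S,\ \|u\|\le1\}.
$$

This is the usual lower bound for the asymptotic variance of regular estimators (van der Vaart, 1998, Section 25.3).

Within the Cox model, moving $\beta$ in a direction $b$ gives the score $g^b=(-b_0-b_1^\top Z_1,\ b_2^\top Z_2)$. Changes of the baseline hazard generate the closed space $\mathcal T$ of pairs $(a(t),a(t))$. Let $\psi^b$ be $g^b$ minus its projection on $\mathcal T$, and define the positive definite matrix $I$ by $b^\top Ib=\|\psi^b\|^2$. Then $V_{\rm Cox}(\ell)=\ell^\top I^{-1}\ell$, which is the asymptotic variance of the partial likelihood estimator (Andersen and Gill, 1982; Begun et al., 1983).

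**Assumption 1.** There is an $\varepsilon>0$ such that, for $j=1,2$ and all $t\geq 0$,

$$
G_j(t\mid Z_j)\ge\varepsilon\exp\{-(\lambda_j+2\min\mathcal R_{3-j}-\varepsilon)t\}.
$$

For a single common risk level and exponential censoring, this means that the censoring proportion is below 75%.

Let $\mathcal E$ be the linear space of functions $t\mapsto\sum_j\mathrm E\{\phi_j(Z_j)e^{-\lambda_jt}\}$ with bounded $\phi_j$. These are the signed mixtures of the conditional survival functions.

**Theorem 1.** *Let Assumption 1 hold, and let $G_1=G_2=G$ be free of the covariates. Put $b=I^{-1}\ell$. The contrast $\ell^\top\beta$ is lossless if*

*(i) $\mathrm E(b^\top Z\mid\lambda_1,\lambda_2)=0$ almost surely, and*

*(ii) for $j=1,2$, either $b_j=0$ or group $3-j$ has infinitely many risk levels.*

*If $G\notin\mathcal E$, these conditions are also necessary.*

The condition $G\notin\mathcal E$ holds without censoring and for every $G$ that is not real-analytic. It also holds for exponential censoring whose rate is not an atom of $\lambda_1$ or $\lambda_2$.

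**Corollary 1.** *Under the assumptions of Theorem 1, including $G\notin\mathcal E$, every lossless contrast satisfies*

$$
\ell_0=\ell_1^\top\beta_1=\ell_2^\top\beta_2=0. \tag{2}
$$

*If both groups have infinitely many risk levels and $\mathrm E(Z_j\mid\beta_j^\top Z_j)$ is affine in $\beta_j^\top Z_j$ for $j=1,2$, then (2) is also sufficient.*

The logit of a conditional Mann-Whitney effect has $\ell_0=1$, so it is never lossless under these assumptions. On the other hand, for continuous elliptical covariates and $\beta_1,\beta_2\neq0$, all but three of the $p$ parameter dimensions are lossless.

The next theorem concerns the hypothesis $\beta_{11}=0$ studied in the simulations of Dobler et al. Write $Z_1=(Z^*,W^\top)^\top$, where $Z^*$ is the covariate with coefficient $\beta_{11}$.

**Theorem 2.** *Let Assumption 1 hold and $\beta_{11}=0$. Suppose that $\mathrm E(Z^*\mid W)$ is affine in $W$, and that $G_1(t\mid Z_1)=e^{-c_1t}$ with $c_1=c_1(W)\ge0$. Put $R=Z^*-\mathrm E(Z^*\mid W)$. Then the efficiency for $\beta_{11}$ equals*

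$$
1-\frac{\mathrm E(\delta_1R^2\,\Pi)}{\mathrm E(\delta_1R^2)},\qquad \Pi=\prod_{\nu\in\mathcal R_2}\Big(\frac{\nu-c_1}{\nu+\lambda_1}\Big)^2, \tag{3}
$$

*where $\Pi=0$ if $\mathcal R_2$ is infinite.*

Formula (3) does not involve the allocation ratio or the frequencies of the risk levels in group 2.

We turn to the treatment effect. A *null trial* is a Cox law in which $Z_1$ and $Z_2$ have the same distribution, $\beta_0=0$ and $\beta_1+\beta_2=0$. The average treatment effect on the logit scale is the contrast $\eta=\beta_0+(\beta_1+\beta_2)^\top\mathrm EZ_1$. For $0\le c<3$, put $\gamma=2\arcsin\{(1-c)/2\}$ and

$$
e_-(c)=\cos^2\frac\gamma2=\frac{(1+c)(3-c)}4,\qquad
e_+(c)=\cos\frac\gamma2\int_{-\infty}^\infty\frac{d\xi}{\cosh(\gamma\xi)\cosh(\pi\xi)} .
$$

**Theorem 3.** *Let $\kappa_1=\kappa_2=1/2$ and $G_j(t\mid Z_j)=e^{-c\lambda_jt}$, so that every patient is censored with probability $c/(1+c)$.*

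*(i) At every Cox law and for every $\ell$ with $\ell_0=1$, we have $V(\ell)\ge4(1+c)/e_+(c)$ if $c<3$, and $V(\ell)=\infty$ if $c\ge3$.*

*(ii) In a null trial with $c<3$, every contrast of $\beta_0$ and $\beta_1+\beta_2$ has efficiency at least $e_-(c)$. The efficiency for $\eta$ lies in $[e_-(c),e_+(c)]$. Without censoring, this interval is*

$$
\Big[\,\frac34,\ \frac43-\frac{\sqrt3}{\pi}\,\Big].
$$

*(iii) Both endpoints are sharp. The lower one is attained when there is a single risk level. The upper one is the supremum over null trials with a single covariate.*

The lower endpoint is the classical efficiency of Efron's (1967) test. Table 1 shows how little prognostic covariates can add to it.

**Table 1.** Sharp bounds on the efficiency for $\eta$ in a null trial.

| Censoring proportion | 0% | 25% | 50% | 66.7% | 75% or more |
|---|---|---|---|---|---|
| Lower bound | 0.750 | 0.889 | 1 | 0.750 | 0 |
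| Upper bound | 0.782 | 0.897 | 1 | 0.782 | 0 |

With a single risk level, the column for 50% also shows that the condition $G\notin\mathcal E$ cannot be dropped from Theorem 1.

The loss for the treatment effect arises because (1) only describes comparisons between two arms.

**Corollary 2.** *Consider a null trial with simple randomization. Suppose that relation (1), with one log-affine risk score per arm, is imposed in addition on either*

*(a) the comparisons of both arms with a third arm, which follows the same Cox baseline, holds a positive fraction of the sample and has infinitely many risk levels, or*

*(b) the comparisons within each arm, where the arms have infinitely many risk levels.*

*Let all patients share one censoring distribution that satisfies Assumption 1 for these comparisons. Then every contrast of $\beta_0$ and $\beta_1+\beta_2$ has the same information bound as in the Cox model.*

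Case (b) is a logistic probabilistic index model with treatment-covariate interactions.

**Remark 1.** Let $u$ be the score of a path along which $\beta$ is constant. By local asymptotic normality and the Neyman-Pearson lemma, a test that keeps asymptotic level $\alpha$ locally along this path has limiting power at most $\Phi(\|g^b-u\|-z_{1-\alpha})$ against the Cox alternatives $\beta+b/\sqrt n$. The upper bounds (3) and $e_+(c)$ are obtained from limits of such scores. They therefore also bound the Pitman efficiency of one-sided tests relative to the Cox $z$-test.

**Remark 2.** Suppose that follow-up ends at $\tau<\infty$ and that (1) is imposed conditionally on $\min(T_1,T_2)\le\tau$. This is a model for the win ratio, and it again contains the Cox model (cf. Oakes, 2016). Conditions (i) and (ii) of Theorem 1 remain sufficient, now without Assumption 1. They remain necessary if the drop-out survival function $G\notin\mathcal E$ is real-analytic on $(0,\infty)$.

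## 3 Estimators that approach the bounds

In this section $G_1$ and $G_2$ are known, as is the case for fully observed data. For a pair $(O_1,O_2)$ with $X=\min(X_1,X_2)$, put

$$
\Delta_j=\frac{\delta_j1\{X_j<X_{3-j}\}}{G_1(X\mid Z_1)\,G_2(X\mid Z_2)},\qquad \Delta=\Delta_1+\Delta_2,\qquad \rho(\beta)=\Delta_2-\mu(\beta^\top Z)\Delta .
$$

This is the resolved comparison weighting of Fang et al. (2026). Without censoring, $\Delta=1$ and $\Delta_2$ is the pseudo-observation of Dobler et al.

Let $v$ be the vector of monomials of degree at most $K\geq1$ in $(Z_1,Z_2)$, and let $U(\beta)$ be the average of $v\rho(\beta)$ over all $n_1n_2$ pairs. Let $\tilde\beta$ be the root of the $p$ components of degree at most one, and put $\hat J=-\partial U(\tilde\beta)/\partial\beta^\top$. Let $\hat\Omega_1$ and $\hat\Omega_2$ be the empirical second-moment matrices of the row means and the column means of the array $v\rho(\tilde\beta)$. With $\hat\Omega=\sum_j(n/n_j)\hat\Omega_j$ and $\hat Q=(\hat\Omega+K^{-1}\mathrm{Id})^{-1}$, define the generalized method of moments estimator

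$$
\hat\beta_K=\tilde\beta+(\hat J^\top\hat Q\hat J)^{-1}\hat J^\top\hat Q\,U(\tilde\beta).
$$

**Proposition 1.** *(i) At every law in model (1) with $\mathrm E\Delta^{4/3}<\infty$ and $\mathrm E\{\mathrm E(\Delta\mid O_j)^2\}<\infty$, $j=1,2$, the sequence $\sqrt n(\hat\beta_K-\beta)$ is asymptotically centered normal, and the sandwich covariance estimator is consistent.*

*(ii) Every Cox law that satisfies Assumption 1 meets these conditions. At such a law, $\hat\beta_K$ is regular, and its efficiency relative to the partial likelihood estimator converges as $K\to\infty$. The limit satisfies all equalities and lower bounds that Theorems 1–3 give for $e(\ell)$.*

In the two-strata setting of Example 1, the estimating equation of Dobler et al. with the logistic link has efficiency 0.732. Reweighting the same pseudo-observations raises this to 0.931, with no assumption beyond (1).

## 4 Discussion

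We compared the information in Mann-Whitney regression with that in the Cox model. For a covariate effect, each risk level of the other group supplies one more function of time for building a score, and infinitely many levels reproduce the log-rank score. For the treatment effect, both groups can be deformed together without changing any pairwise probability. These deformations absorb part of the log-rank signal.

The threshold of 75% agrees qualitatively with the power loss reported by Dobler et al. Their simulation design differs from the setting of Theorem 3, so the theorem does not by itself explain their numbers.

The results are first-order asymptotic statements at a fixed law with bounded covariates. The optimal weights become large when risk levels are close together, so large samples may be needed to approach (3). The information bounds hold whether or not the censoring distribution is known, but for censored data we have proved attainability only when it is known. Finally, the comparison requires a model that contains the Cox model. It does not cover the identity link or the truncated estimand $P(\min(T_1,\tau)>\min(T_2,\tau)\mid Z_1,Z_2)$.

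## Appendix A. Mathematical proofs

### A.1 Upper bounds for the variance

For a pair $u=(u_1,u_2)$ and a weight $w=w(Z_1,Z_2)$, define

$$
Du=\int_0^\infty(\lambda_1+\lambda_2)e^{-(\lambda_1+\lambda_2)t}\{u_2(t,Z_2)-u_1(t,Z_1)\}\,dt,
$$

$$
(D^*w)_j(t,Z_j)=(-1)^j\,\frac{\mathrm E\{w\,(\lambda_1+\lambda_2)e^{-\lambda_{3-j}t}\mid Z_j\}}{\kappa_j\lambda_jG_j(t\mid Z_j)} . \tag{4}
$$

Note that $Dg^b=b^\top Z$. Call $w$ *admissible* if it is bounded and $\|D^*|w|\|<\infty$. Fubini's theorem then gives $\langle D^*w,u\rangle=\mathrm E(w\,Du)$.

Under Assumption 1, we have $\int e^{-(\lambda_j+2\lambda_{3-j})t}/G_j\,dt\le\varepsilon^{-2}$. By the Cauchy-Schwarz inequality, $D$ is then a bounded operator into the square-integrable functions of $(Z_1,Z_2)$. Its adjoint is $D^*$, and every bounded weight is admissible.

Write $\theta=\lambda_2/(\lambda_1+\lambda_2)$. Integrating out $(T_2,C_2)$ and using $(1-\theta)\lambda_2=\theta\lambda_1$ gives

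$$
\mathrm E\{\rho(\beta)\mid O_1,Z_2\}=(1-\theta)\int_0^{X_1}\frac{\lambda_2e^{-\lambda_2t}}{G_1(t\mid Z_1)}dt-\frac{\theta\,\delta_1e^{-\lambda_2X_1}}{G_1(X_1\mid Z_1)}=-\theta\int\frac{e^{-\lambda_2t}}{G_1(t\mid Z_1)}\,dM_1(t).
$$

Together with the symmetric calculation, this yields, for admissible $w$,

$$
\mathrm E\Big\{\frac{w\,\rho(\beta)}{\theta(1-\theta)}\,\Big|\,O_j\Big\}=\kappa_j\int(D^*w)_j\,dM_j . \tag{5}
$$

Put $V^*(\ell)=\inf\{\|D^*w\|^2:w\text{ admissible},\ \mathrm E(wZ)=\ell\}$.

**Lemma 1.** *We have $V(\ell)\le V^*(\ell)$. If Assumption 1 holds, $\psi\perp\ker D$, and $\langle\psi,g^b\rangle=\ell^\top b$ for all $b$, then $V^*(\ell)\le\|\psi\|^2$.*

*Proof.* Let $w$ be admissible. Differentiate the expectation of the fixed bounded variable $w(1\{T_1>T_2\}-\theta)/\{\theta(1-\theta)\}$ along a path. By (1), the derivative is $\mathrm E(wZ)^\top\dot\beta$. By differentiability in quadratic mean, it is also the covariance of this variable with the sum of the two uncensored scores. By (5) for $G_j\equiv1$ and the martingale isometry, this covariance is $\mathrm E(w\,Du)$. Hence

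$$
\mathrm E(wZ)^\top b=\langle D^*w,u\rangle\qquad\text{for all }(b,u)\in\mathcal S. \tag{6}
$$

The first claim follows from the Cauchy-Schwarz inequality.

For the second claim, $\psi$ lies in the closure of the range of $D^*$. So $D^*w_m\to\psi$ for some bounded weights $w_m$, and $\mathrm E(w_mZ)^\top b=\langle D^*w_m,g^b\rangle\to\ell^\top b$. Since $\mathrm E(ZZ^\top)$ is nonsingular, adding linear functions of $Z$ that tend to zero makes $\mathrm E(w_mZ)=\ell$ exact. ∎

All upper bounds for $V$ in the proofs of Theorems 1–3 are obtained as upper bounds for $V^*$.

**Lemma 2.** *Let Assumption 1 hold. Let $W$ be a function of $Z_1$ that determines $\lambda_1$ and $G_1$, and let $R$ be a bounded function of $Z_1$ with $\mathrm E(R\mid W)=0$. In $L_W=L^2(\lambda_1e^{-\lambda_1t}G_1\,dt)$, let $h(\cdot,W)$ be the projection of the constant 1 on the closed span of $\{e^{-\nu t}/G_1:\nu\in\mathcal R_2\}$. Then $(Rh,0)\perp\ker D$. If $\mathcal R_2$ is infinite, then $h=1$.*

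*Proof.* For $f\in L_W$, Assumption 1 implies that

$$
\nu\mapsto\langle f,e^{-\nu t}/G_1\rangle_W=\lambda_1\int f(t)e^{-(\lambda_1+\nu)t}dt
$$

extends analytically to $\operatorname{Re}\nu>\min\mathcal R_2-\varepsilon/2$. If $\mathcal R_2$ is infinite, it has an accumulation point in this half-plane. Vanishing on $\mathcal R_2$ then forces $f=0$, by the identity theorem and uniqueness of Laplace transforms. Thus $h=1$ in this case.

Now let $Du=0$ and put $\bar u(t,W)=\mathrm E\{Ru_1(t,Z_1)\mid W\}\in L_W$. Multiply $Du=0$ by $R$ and condition on $(W,Z_2)$. The term containing $u_2$ vanishes, so $\int\bar u\,e^{-(\lambda_1+\lambda_2)t}dt=0$ almost surely. By independence and continuity in $\nu$, for almost every $W$ we have $\bar u\perp e^{-\nu t}/G_1$ for all $\nu\in\mathcal R_2$. Therefore $\langle(Rh,0),u\rangle=\kappa_1\mathrm E\langle h,\bar u\rangle_W=0$. ∎

### A.2 Perturbations that preserve all Mann-Whitney effects

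Let $\mathcal N$ be the closure of $\{u:(0,u)\in\mathcal S\}$. It contains $\mathcal T$. Since $(b,g^b)\in\mathcal S$,

$$
V(\ell)\ge\frac{(\ell^\top b)^2}{\|g^b-u\|^2}\qquad\text{for all }u\in\mathcal N\text{ and all }b\text{ with }\ell^\top b\neq0. \tag{7}
$$

This subsection does not use Assumption 1. For $A\in C_c^\infty(0,\infty)$, write $\hat A(\lambda)=\int e^{-\lambda t}A(t)\,dt$. The transform of $A'$ is then $\lambda\hat A(\lambda)$.

**Lemma 3.** *Let $\psi\perp\mathcal N$.*

*(a) For almost all $s,t>0$,*

$$
\Xi(t,s):=\kappa_1\mathrm E\{\psi_1(t,Z_1)G_1(t\mid Z_1)\lambda_1e^{-\lambda_1s}\}+\kappa_2\mathrm E\{\psi_2(s,Z_2)G_2(s\mid Z_2)\lambda_2e^{-\lambda_2t}\}=0 .
$$

*(b) If $\mathcal R_2$ is finite, then almost surely $\psi_1(\cdot,Z_1)G_1(\cdot\mid Z_1)\in\operatorname{span}\{e^{-\nu t}:\nu\in\mathcal R_2\}$.*

*Proof.* (a) Let $A,B$ be column vectors of equal length with entries in $C_c^\infty(0,\infty)$, and put $H=\int A\,B'^\top dt$. Define

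$$
\begin{aligned}
S_1^\epsilon(t\mid Z_1)&=e^{-\lambda_1t}-\epsilon\lambda_1\hat B(\lambda_1)^\top A(t),\\
S_2^\epsilon(t\mid Z_2)&=e^{-\lambda_2t}-\epsilon\lambda_2B(t)^\top\Gamma\hat A(\lambda_2),\qquad\Gamma=(\mathrm{Id}-\epsilon H)^{-1}.
\end{aligned} \tag{8}
$$

The perturbations have compact support, and the risk scores are bounded away from 0 and $\infty$. For small $|\epsilon|$, these are therefore survival functions, and their density ratios are smooth in $\epsilon$ with uniformly bounded derivatives. Expanding the product gives

$$
-\int S_1^\epsilon\,dS_2^\epsilon=\theta+\epsilon\lambda_1\lambda_2\,\hat B(\lambda_1)^\top(-\mathrm{Id}+\Gamma-\epsilon H\Gamma)\hat A(\lambda_2)=\theta .
$$

Thus (8) is a path along which $\beta$ is constant. Differentiating the log hazards gives its score,

$$
u^{A,B}=\big(\hat B(\lambda_1)^\top(e^{\lambda_1t}A)',\ \hat A(\lambda_2)^\top(e^{\lambda_2t}B)'\big).
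$$

These scores form a linear space. For scalar $A,B$,

$$
0=\langle\psi,u^{A,B}\rangle=\iint\Xi(t,s)\{A'(t)B(s)+A(t)B'(s)\}\,dt\,ds. \tag{9}
$$

Applying (9) to translates shows that $\iint\Xi(t,s)A(t-x)B(s-x)\,dt\,ds$ is constant in $x\ge0$. This integral is the inner product of $\psi$ with

$$
\big(\hat B(\lambda_1)e^{\lambda_1(t-x)}A(t-x),\ \hat A(\lambda_2)e^{\lambda_2(t-x)}B(t-x)\big).
$$

This pair is bounded uniformly in $x$ and vanishes for $t<x$, so its norm tends to zero as $x\to\infty$. The constant is therefore zero for all $A,B$, which proves (a).

(b) Let $\phi$ be bounded and let $\hat A$ vanish on $\mathcal R_2$. Replace $e^{-\lambda_1t}$ by $e^{-\lambda_1t}-\epsilon\lambda_1\phi(Z_1)A(t)$ and leave group 2 unchanged. This preserves (1), as does any finite sum of such perturbations. The score is $(\phi(Z_1)(e^{\lambda_1t}A)',0)$.

Put $\chi=\psi_1G_1$. Since $\phi$ is arbitrary, $\int\chi\,(A'+\lambda_1A)\,dt=0$ almost surely. By separability, one null set serves for all such $A$. The distribution $\lambda_1\chi-\chi'$ thus annihilates the common kernel of the finitely many functionals $A\mapsto\hat A(\nu)$, so it is a linear combination of the $e^{-\nu t}$. Consequently, $\chi$ is a linear combination of these functions and $e^{\lambda_1t}$. The last term is excluded because $\int\chi^2e^{-\lambda_1t}dt\le\int\psi_1^2G_1e^{-\lambda_1t}dt<\infty$. ∎

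Lemmas 2 and 3(b) also hold with the groups interchanged.

For a polynomial $f$, put $\tilde f(y)=\int_0^\infty f(xy)e^{-x}dx$. This map sends $x^m$ to $m!\,y^m$, so it is a bijection on polynomials.

**Lemma 4.** *If two polynomials satisfy $\tilde f_2(y)=\tilde f_1(1-y)$, then $(f_1(\lambda_1t),f_2(\lambda_2t))\in\mathcal N$.*

*Proof.* Let $\Theta\in C_c^\infty((0,\infty)^2)$. The inner product of any $\psi\perp\mathcal N$ with

$$
\Big(t\mapsto e^{\lambda_1t}\!\int\Theta(t,s)e^{-\lambda_1s}ds,\quad s\mapsto e^{\lambda_2s}\!\int\Theta(t,s)e^{-\lambda_2t}dt\Big)
$$

equals $\iint\Xi\,\Theta=0$. Hence this pair belongs to $\mathcal N$.

Take $\Theta(t,s)=A(t)\zeta^{(m)}(s-t)$, where $A\in C_c^\infty(0,\infty)$ and $\zeta$ is a smooth probability density whose support shrinks to $\{0\}$. In the limit,

$$
\big(\lambda_1^mA,\ (\partial_t-\lambda_2)^mA\big)\in\mathcal N .
$$

Next take $A(t)=t^m\chi(Nt)\{1-\chi(t/N)\}$, where $\chi$ is smooth, equals 0 on $[0,1]$ and equals 1 on $[2,\infty)$. The derivatives of $A$ of orders $0,\dots,m$ are bounded by a constant times $(1+t)^m$, uniformly in $N\ge2$. As $N\to\infty$, they converge pointwise to those of $t^m$. Dominated convergence gives the claim for

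$$
f_1(x)=x^m,\qquad f_2(x)=(\partial_x-1)^mx^m=\sum_{i=0}^m\binom mi\frac{m!}{i!}(-x)^i .
$$

Here $\tilde f_2(y)=m!(1-y)^m=\tilde f_1(1-y)$. The general case follows by linearity. ∎

### A.3 Lossless contrasts and the product formula

**Proof of Theorem 1.** Write $g^b=(g_1,g_2)$ and

$$
m_j(t)=\kappa_j\mathrm E(g_j\lambda_je^{-\lambda_jt}),\qquad q_j(t)=\kappa_j\mathrm E(\lambda_je^{-\lambda_jt}),\qquad q=q_1+q_2,\qquad\bar g=\frac{m_1+m_2}{q}.
$$

Then $\psi:=\psi^b=(g_1-\bar g,g_2-\bar g)$. It satisfies $\langle\psi,g^{b'}\rangle=\ell^\top b'$ for all $b'$, and $\|\psi\|^2=\ell^\top b=V_{\rm Cox}(\ell)$. Since $b^\top Z=g_2-g_1$ and the groups are independent, (i) says that $\mathrm E(g_1\mid\lambda_1)=\mathrm E(g_2\mid\lambda_2)=a$ for some constant $a$.

*Sufficiency.* Under (i), we have $\psi=(g_1-a,g_2-a)$. If $b_j=0$, the $j$-th component vanishes. Otherwise it is orthogonal to $\ker D$, by (ii) and Lemma 2 with $W=\lambda_j$. Lemma 1 gives $V(\ell)\le V^*(\ell)\le V_{\rm Cox}(\ell)$.

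*Necessity.* By (7) and $\mathcal T\subset\mathcal N$, we have $V(\ell)\ge\|\psi\|^4/\|\psi-u\|^2$ for all $u\in\mathcal N$. A lossless contrast therefore has $\psi\perp\mathcal N$. By Lemma 3(a) and continuity,

$$
G(t)\{m_1(s)-\bar g(t)q_1(s)\}+G(s)\{m_2(t)-\bar g(s)q_2(t)\}=0\qquad(s,t>0). \tag{10}
$$

Since $m_1,q_1\in\mathcal E$, the function $s\mapsto G(s)\{m_2(t)/q_2(t)-\bar g(s)\}$ belongs to $\mathcal E$ for every $t$. Subtract these functions for two values of $t$. As $G\notin\mathcal E$, the ratio $m_2/q_2$ is a constant $a_2$. By symmetry, $m_1/q_1$ is a constant $a_1$. Equation (10) becomes

$$
(a_1-a_2)\,q_1(s)\,q_2(t)\,\{G(t)/q(t)-G(s)/q(s)\}=0 .
$$

If $a_1\ne a_2$, then $G$ is a multiple of $q\in\mathcal E$, which is excluded. Hence $a_1=a_2=a$. Uniqueness of Laplace transforms turns $m_j=aq_j$ into $\mathrm E(g_j\mid\lambda_j)=a$, which is (i).

If $\mathcal R_2$ is finite, Lemma 3(b) now shows that $(g_1-a)G\in\mathcal E$ almost surely. Thus $g_1=a$ almost surely, and $b_1=0$. The same argument applies to the other group, which proves (ii). ∎

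**Proof of Corollary 1.** Under (i), $\psi$ is orthogonal to every pair whose $j$-th component depends only on $\lambda_j$. Applying $\langle\psi,g^{b'}\rangle=\ell^\top b'$ to $b'=(1,0,0)$, $(0,\beta_1,0)$ and $(0,0,\beta_2)$ gives (2).

Under the additional assumptions, (ii) is automatic and (i) amounts to three linear equations for $b$. The lossless $\ell$, together with 0, therefore form a space of dimension at least $p-3$. Since $\beta_1,\beta_2\ne0$, the space (2) that contains it has dimension exactly $p-3$. ∎

**Proof of Corollary 2.** Let $W$ denote the covariates and $Y$ the indicator of arm 1 among the first two arms. Pool these arms into one sample with covariates $(Y,YW,W)$. For affine $\phi$, put $R=(Y-\mathrm EY)\phi(W)$, so that $\mathrm E(R\mid W)=0$. These Cox scores are orthogonal to the baseline scores and to all coefficient scores not involving $Y$. Counting dimensions shows that they are exactly the efficient Cox influence functions of the treatment contrasts.

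In case (a), apply Theorem 1 to the pooled sample and the third arm, with $\psi=(R,0)$. In case (b), split the pooled sample into two halves and apply Theorem 1 with $\psi=(R,R)$. Conditions (i) and (ii) hold in both cases. The model of the corollary is contained in the resulting two-sample model, so its bound is at most $\|\psi\|^2$. It also contains the Cox model, whose bound is $\|\psi\|^2$. ∎

**Proof of Remark 2.** Restrict the norm and the integral defining $D$ to $[0,\tau]$. The log win ratio is $\log\int_0^\tau S_1S_2\,d\Lambda_2-\log\int_0^\tau S_1S_2\,d\Lambda_1$, where $S_j$ and $\Lambda_j$ are the conditional survival and cumulative hazard functions. At a Cox law, the contributions of the change in $S_1S_2$ cancel. The derivative is thus $Du/(1-e^{-(\lambda_1+\lambda_2)\tau})$, which has the same kernel as $D$. With this operator in place of $D$, Lemmas 1 and 2 and the sufficiency proof carry over. No tail condition is needed on a compact interval.

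For necessity, use the paths of Lemma 3 with supports in $(0,\tau)$. They leave the survival functions unchanged on $[\tau,\infty)$, so they preserve the win ratio. Equation (9) gives $(\partial_t+\partial_s)\Xi=0$ on $(0,\tau)^2$, where $\Xi$ is the left side of (10). By analyticity this holds on $(0,\infty)^2$. As $\Xi$ tends to zero along diagonals, (10) follows. The differential equation in Lemma 3(b) extends in the same way, and boundedness of $G$ excludes the term $e^{\lambda_1t}$. The rest of the proof is unchanged. ∎

**Proof of Theorem 2.** Take $h$ from Lemma 2 and put $\psi=(Rh,0)\ne0$. Since $\mathrm E(R\mid W)=0$ and $\langle h,1\rangle_W=\|h\|_W^2$, we have $\langle\psi,g^b\rangle=-b_{11}\|\psi\|^2$ for all $b$. Lemmas 1 and 2 give $V\le V^*\le\|\psi\|^{-2}$.

Conversely, $R$ is affine in $Z_1$, so $(R,0)=g^b$ for some $b$ with $b_{11}=-1$. The pair $(R(1-h),0)$ belongs to $\mathcal N$. Indeed, it vanishes if $\mathcal R_2$ is infinite, and otherwise it is orthogonal to $\mathcal N^\perp$ by Lemma 3(b). Hence (7) gives $V\ge\|\psi\|^{-2}$.

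The pair $(R,0)$ is orthogonal to $\mathcal T$ and to every $g^b$ with $b_{11}=0$. Thus $V_{\rm Cox}=\|(R,0)\|^{-2}$, and

$$
e=1-\frac{\mathrm E(R^2\|1-h\|_W^2)}{\mathrm E(R^2\|1\|_W^2)},\qquad\|1\|_W^2=\frac{\lambda_1}{\lambda_1+c_1}=\mathrm E(\delta_1\mid Z_1).
$$

This settles the infinite case. For the finite case we use Müntz's formula (Borwein and Erdélyi, 1995, Section 4.2). For $x_0>0$ and finitely many distinct $x_\nu>0$, the squared distance in $L^2(0,\infty)$ from $e^{-x_0t}$ to the span of the $e^{-x_\nu t}$ is

$$
\frac1{2x_0}\prod_\nu\Big(\frac{x_\nu-x_0}{x_\nu+x_0}\Big)^2 .
$$

Take $x_0=(\lambda_1+c_1)/2$ and $x_\nu=\nu-c_1+x_0$, which is positive by Assumption 1. Multiplication by $\sqrt{\lambda_1}\,e^{-x_0t}$ maps $L_W$ isometrically onto $L^2(0,\infty)$. Therefore $\|1-h\|_W^2=\|1\|_W^2\,\Pi$. ∎

### A.4 The treatment effect

Let $c<3$ and $L=L^2((1+c)e^{-(1+c)x}dx)$ on $(0,\infty)$. For $y$ near $1/2$, put

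$$
k_y(x)=\frac{\exp\{-(1/y-1-c)x\}}{(1+c)y}.
$$

The map $y\mapsto k_y$ is continuous into $L$, and $\langle f,k_y\rangle_L=\tilde f(y)$ for polynomials $f$. In the setting of Theorem 3, a pair with components $u_j=F_j(\lambda_jt,Z_j)$ satisfies

$$
\|u\|^2=\frac{\mathrm E\|F_1\|_L^2+\mathrm E\|F_2\|_L^2}{2(1+c)}. \tag{11}
$$

Put $y_j=\lambda_j/(\lambda_1+\lambda_2)$. A bounded weight that vanishes unless $y_1$ is near $1/2$ is admissible, and (4) becomes

$$
(D^*w)_j=(-1)^j\,2(1+c)\,\mathrm E\{w\,k_{y_j}(\lambda_jt)\mid Z_j\}. \tag{12}
$$

The next lemma turns the reflection $y\mapsto1-y$ of Lemma 4 into $\xi\mapsto-\xi$. It is a relative of the classical correspondence between Laguerre and Meixner-Pollaczek polynomials (Koornwinder, 1989). Let $L'$ be the $L^2$ space of the measure $\cos(\gamma/2)e^{\gamma\xi}d\xi/\cosh(\pi\xi)$ on $\mathbb R$. For $\omega$ in a sufficiently small interval $(-\omega_0,\omega_0)$, put

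$$
y(\omega)=\frac12\Big(1+\sqrt{\frac{3-c}{1+c}}\,\tan\frac\omega2\Big),\qquad k'_\omega(\xi)=\frac{\cos(\omega/2)}{\cos(\gamma/2)}\,e^{(\omega-\gamma)\xi}.
$$

**Lemma 5.** *There is a unitary map $\mathcal U:L'\to L$ with $\mathcal Uk'_\omega=k_{y(\omega)}$ and $\mathcal U1=1$. For every polynomial $a$, the functions $f_1=\mathcal Ua$ and $f_2=\mathcal U\{a(-\,\cdot)\}$ are polynomials with $\tilde f_2(y)=\tilde f_1(1-y)$.*

*Proof.* We use the moment generating function of the hyperbolic secant distribution,

$$
\int_{-\infty}^\infty\frac{e^{\omega\xi}}{\cosh(\pi\xi)}\,d\xi=\frac1{\cos(\omega/2)},\qquad|\omega|<\pi. \tag{13}
$$

For $y=y(\omega)$ and $y'=y(\omega')$, direct integration and $\sin(\gamma/2)=(1-c)/2$ give

$$
\begin{aligned}
\langle k_y,k_{y'}\rangle_L^{-1}&=(1+c)\{y+y'-(1+c)yy'\}\\
&=\cos\tfrac\gamma2\Big\{\cos\tfrac\gamma2\big(1-\tan\tfrac\omega2\tan\tfrac{\omega'}2\big)+\sin\tfrac\gamma2\big(\tan\tfrac\omega2+\tan\tfrac{\omega'}2\big)\Big\}\\
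&=\frac{\cos(\gamma/2)\cos\{(\omega+\omega'-\gamma)/2\}}{\cos(\omega/2)\cos(\omega'/2)} .
\end{aligned}
$$

By (13), this equals $\langle k'_\omega,k'_{\omega'}\rangle_{L'}^{-1}$. Both families have dense span, by uniqueness of one-sided and two-sided Laplace transforms. Hence $\mathcal U$ exists.

For a polynomial $a$,

$$
\langle\mathcal Ua,k_{y(\omega)}\rangle_L=\cos\frac\omega2\int\frac{a(\xi)e^{\omega\xi}}{\cosh(\pi\xi)}\,d\xi=\cos\frac\omega2\ a(\partial_\omega)\frac1{\cos(\omega/2)} .
$$

The right side is a polynomial in $\tan(\omega/2)$. It therefore equals $\tilde f_1(y(\omega))$ for a polynomial $f_1$, and density gives $\mathcal Ua=f_1$. For $a=1$ we get $f_1=1$. Replacing $a$ by $a(-\,\cdot)$ replaces $\omega$ by $-\omega$, and $y(-\omega)=1-y(\omega)$. ∎

**Proof of Theorem 3.** (i) Let $c<3$ and $b=(1,0,0)$, so that $g^b=(-1,0)$ and $\ell^\top b=1$. For a polynomial $a$, Lemmas 4 and 5 show that $u=-(f_1(\lambda_1t),f_2(\lambda_2t))\in\mathcal N$. By (11),

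$$
\|g^b-u\|^2=\frac{\cos(\gamma/2)}{2(1+c)}\int\frac{\{1-a(\xi)\}^2e^{\gamma\xi}+a(\xi)^2e^{-\gamma\xi}}{\cosh(\pi\xi)}\,d\xi .
$$

The numerator has the pointwise minimum $1/\{2\cosh(\gamma\xi)\}$, attained by the bounded function $a(\xi)=e^{\gamma\xi}/\{2\cosh(\gamma\xi)\}$. Since $|\gamma|<\pi$, the measure

$$
\sigma(d\xi)=\frac{\cosh(\gamma\xi)}{\cosh(\pi\xi)}\,d\xi
$$

has exponential tails, so polynomials are dense in $L^2(\sigma)$. The infimum of $\|g^b-u\|^2$ over these $u$ is therefore $e_+(c)/\{4(1+c)\}$, and (7) gives the claim.

The pairs of Lemma 4 do not depend on $c$, and the norm decreases in $c$. As $e_+(c)\to0$ for $c\uparrow3$, the infimum is zero for $c\ge3$.

(ii) Every contrast in question has the form $\ell=(\mathrm E\phi,\mathrm E(\phi Z_1),\mathrm E(\phi Z_1))$ with an affine function $\phi=\phi(Z_1)$. For $\eta$ we have $\phi=1$. The pair $\psi=2(1+c)(-\phi(Z_1),\phi(Z_2))$ is orthogonal to $\mathcal T$ and differs from some $g^b$ by a common constant. Also, $\langle\psi,g^{b'}\rangle=\ell^\top b'$ for all $b'$. Hence

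$$
V_{\rm Cox}(\ell)=\|\psi\|^2=4(1+c)\,\mathrm E\phi^2 .
$$

Together with (i), this gives the upper bound on the efficiency for $\eta$.

For the lower bound, partition the covariate space, up to a null set, into finitely many cells of positive probability on which the log risk score varies by at most $d$. If $Z_1$ and $Z_2$ lie in the same cell $\mathcal C$, put

$$
w=\frac{\phi(Z_1)+\phi(Z_2)-\mathrm E(\phi\mid\mathcal C)}{P(\mathcal C)},
$$

and put $w=0$ otherwise. Then $\mathrm E(w\mid Z_j)=\phi(Z_j)$, so $\mathrm E(wZ)=\ell$. Moreover, $\mathrm E(|w|\mid Z_j)\le3\sup|\phi|$. As $d\to0$, we have $y_j\to1/2$ uniformly on the support of $w$. By (11) and (12),

$$
\|D^*w\|^2\to4(1+c)\,\mathrm E\phi^2\,\|k_{1/2}\|_L^2=V_{\rm Cox}(\ell)/e_-(c).
$$

Lemma 1 gives $e(\ell)\ge e_-(c)$.

For $c=0$ we have $\gamma=\pi/3$, and the substitution $x=\tanh(\pi\xi/3)$ yields

$$
e_+(0)=\frac{3\sqrt3}{2\pi}\int_{-1}^1\frac{1-x^2}{1+3x^2}\,dx=\frac43-\frac{\sqrt3}\pi .
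$$

(iii) With a single risk level, $\lambda_1=\lambda_2=1$. Let $h$ be the projection of 1 on $k_{1/2}$ in $L$, so that $\|h\|_L^2=e_-(c)$. By Lemma 3(b), the pairs $(1-h,0)$ and $(0,1-h)$ belong to $\mathcal N$, as does $(1,1)$. Thus $(-1,0)$ equals $(-h/2,h/2)$ modulo $\mathcal N$. By (7) and (11), $V\ge4(1+c)/e_-(c)$, so the lower endpoint is attained.

For the upper endpoint, choose a step $d>0$ and finitely many numbers $w_i=w_{-i}$, $i\in\mathbb Z$. Only those $i$ are used for which $y(\omega_i)=1/(1+e^{id})$ has a solution $|\omega_i|<\omega_0$. Put

$$
F=\sum_iw_i\,k_{y(\omega_i)},\qquad a(\xi)=\sum_iw_i\cos(\omega_i/2)\,e^{\omega_i\xi}.
$$

The function $a$ is even. By (13) and Lemma 5,

$$
\sum_iw_i=\int\frac{a(\xi)}{\cosh(\pi\xi)}\,d\xi,\qquad\|F\|_L^2=\frac1{\cos(\gamma/2)}\int a^2\,d\sigma .
$$

As $d$ ranges over the positive rationals, these functions $a$ form the span of $\cosh(\omega\xi)$ for a dense set of $\omega\in(-\omega_0,\omega_0)$. By uniqueness of Laplace transforms, this span is dense among the even functions in $L^2(\sigma)$. Approximating a suitable multiple of $1/\cosh(\gamma\xi)$, we can therefore arrange that $\sum_iw_i=1$ and that $\|F\|_L^2$ is arbitrarily close to $1/e_+(c)$.

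Fix such a choice. Let the single covariate be uniform on $\{-Nd,\dots,-d,0,d,\dots,Nd\}$, and let $\lambda_j=e^{Z_j}$. Then $\eta=\beta_0$. Put $w=(2N+1)w_i$ on $\{Z_2-Z_1=id\}$, and $w=0$ elsewhere. By symmetry, $\mathrm E(wZ_j)=0$, and $\mathrm Ew\to1$ as $N\to\infty$.

The conditional expectation in (12) equals $F(\lambda_jt)$ except at a bounded number of grid points near the two ends. At those points its $L$-norm stays bounded. Hence $\|D^*w\|^2\to4(1+c)\|F\|_L^2$. Lemma 1, applied to $w/\mathrm Ew$, shows that the efficiency for $\eta$ comes arbitrarily close to $e_+(c)$. ∎

### A.5 The estimators

**Proof of Proposition 1.** (i) Inverse probability weighting gives $\mathrm E(\Delta\mid Z)=1$ and $\mathrm E(\Delta_2\mid Z)=\mu(\beta^\top Z)$. The kernel $f=v\rho(\beta)$ is thus centered, and $|f|\le C\Delta$.

Let $f^0$ be the degenerate part of its Hoeffding decomposition. For independent centered variables, $\mathrm E|\sum Y_i|^{4/3}\le2\sum\mathrm E|Y_i|^{4/3}$ (von Bahr and Esseen, 1965). Applying this conditionally, once in each sample, shows that $\sqrt n\,(n_1n_2)^{-1}\sum\sum f^0$ has $L^{4/3}$-norm at most $C\|f\|_{4/3}$. For bounded kernels this term tends to zero in $L^2$. By truncation, it is $o_P(1)$ for $f$ as well. Hence $\sqrt n\,U(\beta)$ is asymptotically linear and normal, with covariance

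$$
\Omega=\sum_j\kappa_j^{-1}\operatorname{var}\{\mathrm E(f\mid O_j)\}.
$$

The estimator $\tilde\beta$ maximizes a concave weighted logistic log-likelihood. By the law of large numbers for $U$-statistics, this criterion converges to a strictly concave function with maximizer $\beta$. Thus $\tilde\beta$ is consistent. The first two derivatives of $\rho$ are bounded by $C\Delta$. Taylor expansion therefore gives $\tilde\beta-\beta=O_P(n^{-1/2})$, and $\hat J$ converges to the full-rank matrix $J=\mathrm E\{v\,\mu'(\beta^\top Z)Z^\top\}$.

At the true $\beta$, each $\hat\Omega_j$ consists of a $U$-statistic with integrable kernel, up to a factor tending to one, and a diagonal term bounded by $Cn^{-3}\sum\sum|f|^2$. The diagonal term has $2/3$-th moment at most $C\,\mathrm E|f|^{4/3}$, so it is $o_P(1)$ by the same truncation. Replacing $\beta$ by $\tilde\beta$ changes $f$ by at most $C|\tilde\beta-\beta|\Delta$. Hence $\hat\Omega\to\Omega$ in probability.

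A further Taylor expansion now gives

$$
\ell^\top(\hat\beta_K-\beta)=a^\top U(\beta)+o_P(n^{-1/2}),
$$

where $a$ minimizes $a^\top\Omega a+|a|^2/K$ subject to $J^\top a=\ell$. This proves (i).

(ii) Assumption 1 gives $G_1G_2\ge\varepsilon^2e^{-(3\lambda_1+3\lambda_2-2\varepsilon)t}$. Therefore

$$
\mathrm E(\Delta^{4/3}\mid Z)=\int(\lambda_1+\lambda_2)e^{-(\lambda_1+\lambda_2)t}(G_1G_2)^{-1/3}dt
$$

is bounded. Furthermore,

$$
\mathrm E(\Delta\mid O_1,Z_2)=\frac{\delta_1e^{-\lambda_2X_1}}{G_1(X_1\mid Z_1)}+\int_0^{X_1}\frac{\lambda_2e^{-\lambda_2t}}{G_1(t\mid Z_1)}\,dt .
$$

Given $Z$, the first term has second moment at most $\lambda_1\varepsilon^{-2}$. By Minkowski's inequality, the second has $L^2$-norm at most $\lambda_2\int\{e^{-(\lambda_1+2\lambda_2)t}/G_1\}^{1/2}dt$, which is bounded. Group 2 is treated in the same way, so the moment conditions hold.

Put $w=\theta(1-\theta)\,a^\top v$. Then $J^\top a=\mathrm E(wZ)$, and (5) gives $a^\top\Omega a=\|D^*w\|^2$. Regularity follows from (5), (6) and Le Cam's third lemma.

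As $K$ and $a$ vary, these weights form a dense subspace of $L^2$, because the covariates are bounded. They are thus also dense in the affine space $\{w:\mathrm E(wZ)=\ell\}$, which has finite codimension. For each fixed polynomial, the penalty $|a|^2/K$ tends to zero. Since $D^*$ is bounded, the asymptotic variance of $\ell^\top\hat\beta_K$ converges to $V^*(\ell)$. The proofs of Theorems 1–3 bound $V^*$ from above and $V\le V^*$ from below, which gives the last assertion. ∎

The value 0.732 in Section 3 follows from the same variance formula. The estimating equation of Dobler et al. corresponds to $w=R\,\theta^2(1-\theta)^2$, and its efficiency is $\{\mathrm E(wR)\}^2/\{\|D^*w\|^2\,\|(R,0)\|^2\}$.
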